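# A Short Proof of Danao's Theorem on Semimonotone $Q_0$-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L^*$ be the class of real $n\times n$ matrices $M$ whose linear complementarity problem has exactly one solution for every nonzero $q\ge 0$. Danao proved that every matrix in $L^*$ is a $Q_0$-matrix, and that it is a $Q$-matrix precisely when it is strictly semimonotone. We give a short proof whose only outside ingredient is Brouwer's fixed point theorem. A penalty term built from a feasible point forces the fixed point to yield a complementary solution. No pivoting, perturbation or limiting argument is needed.

**Keywords.** Linear complementarity problem, $Q_0$-matrices, semimonotone matrices, Brouwer's theorem.

## 1. Introduction

Let $M\in R^{n\times n}$ and $q\in R^n$. The linear complementarity problem LCP$(q,M)$ asks for vectors $w,z\in R^n$ with

$$w=Mz+q, \tag{1}$$

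$$w\ge 0,\quad z\ge 0, \tag{2}$$

$$w^Tz=0. \tag{3}$$

Such a pair $(w;z)$ is a *complementary solution*. The problem is *feasible* if (1) and (2) can be satisfied. We write $K(M)$ for the set of $q$ that admit a complementary solution. The matrix $M$ belongs to $Q$ if $K(M)=R^n$, and to $Q_0$ if $K(M)$ is convex.

When $q\ge0$, the pair $(q;0)$ is always a complementary solution. Requiring it to be the only one for all $q\ge 0$ defines the class $L_*$ of strictly semimonotone matrices. Requiring this only for $q>0$ defines the class $L_1$ of semimonotone matrices. It is classical that $L_*\subseteq Q$ (Cottle and Dantzig [3]; Eaves [7]). Danao [4] introduced the intermediate class $L^*$, in which uniqueness is required for all nonzero $q\ge0$. His main result [4, Theorem 4.6] says that $L^*\subseteq Q_0$, that $L^*\setminus L_*\subseteq Q_0\setminus Q$, and that $L^*\cap Q=L_*$.

Danao first shows that a matrix in $L^*\setminus L_*$ has rank $n-1$ and has positive left and right null vectors. He then obtains complementary solutions from a theorem of Eagambaram and Mohan [6], and quotes $L_*\subseteq Q$ for the remaining matrices. One could instead use the null vectors to place $M$ in the class $L$ of Eaves [7], and quote the inclusion $L\subseteq Q_0$. Either way, the existence of solutions rests on an analysis of Lemke's algorithm. (Danao returned to the subject in [5], which we have not been able to consult.)

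This paper proves the whole theorem, including $L_*\subseteq Q$, directly from Brouwer's theorem. The existence proof uses two short lemmas and treats all of $L^*$ at once. It needs no information about rank, null vectors, principal submatrices or complementary cones. We also recover Danao's description of $K(M)$ as a halfspace when $M\in L^*\setminus L_*$, although the main theorem no longer depends on it.

The closest earlier argument we know is that of Adler and Verma [1, Section 6]. They replace $Mz+q$ by $Mz+tq$, with $(z,t)$ in a simplex, and take an equilibrium of a symmetric game. Equilibria with $t>0$ give complementary solutions. For a matrix in $L^*\setminus L_*$, however, their game always has an equilibrium with $t=0$, which gives none. Our contribution is the penalty term (4) below, which excludes such points and vanishes at every fixed point that remains.

## 2. Notation and a Fixed Point Lemma

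Inequalities between vectors are componentwise, and $e$ is the vector of ones. For a matrix $A$ we put $\mathrm{Pos}[A]=\{Ax\mid x\ge0\}$. The LCP$(q,M)$ is thus feasible iff $q\in\mathrm{Pos}[I,-M]$, and $K(M)\subseteq \mathrm{Pos}[I,-M]$. Following Danao, we write $L_*'=L^*\setminus L_*$. Let

$$S=\{(z,t)\in R^n\times R\mid z\ge0,\ t\ge0,\ e^Tz+t=1\}.$$

**Theorem 2.1.** (Brouwer [2]) *A continuous map of a simplex into itself has a fixed point.*

The next lemma is a special case of the existence theorem of Hartman and Stampacchia [8] for variational inequalities. We prove it with a map of the kind used by Nash [9].

**Lemma 2.1.** *Let $f:S\to R^n$ be continuous. There is a point $(z,t)\in S$ at which $w=f(z,t)$ satisfies*

(a) *$w_i\le0$ whenever $z_i>0$;*

(b) *$w\ge0$ if $t>0$.*

*Proof:* For $(z,t)\in S$ and $w=f(z,t)$, put

$$g_i=\max\{0,-w_i\},\qquad h=\sum_i z_i\max\{0,w_i\},\qquad \lambda=e^Tg+h.$$

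The map $(z,t)\mapsto (z+g,\ t+h)/(1+\lambda)$ sends $S$ continuously into itself. At a fixed point, $g=\lambda z$ and $h=\lambda t$.

If $\lambda=0$, then $h=0$ gives (a) and $g=0$ gives (b). If $\lambda>0$, then $z_i>0$ implies $g_i>0$, that is, $w_i<0$. This gives (a), and it also gives $h=0$. Hence $t=0$, and (b) is vacuous. □

**Remark 2.1.** If $t>0$, then (a) and (b) give $w\ge0$ and $w^Tz=0$. If in addition $w=Mz+tq$, then $(w/t;\,z/t)$ is a complementary solution of the LCP$(q,M)$.

## 3. Solvability for $L^*$-Matrices

The definition of $L^*$ enters only through the following lemma. Its proof is the usual construction behind the characterizations of $L_1$ and $L_*$ (Eaves [7]).

**Lemma 3.1.** *Let $M\in L^*$ and $0\ne z\ge0$. If $(Mz)_i\le0$ whenever $z_i>0$, then $z>0$ and $Mz=0$.*

*Proof:* Put $w_i=0$ if $z_i>0$, and $w_i=1+|(Mz)_i|$ if $z_i=0$. Then $q=w-Mz$ is nonnegative, and $(w;z)$ and $(q;0)$ are distinct complementary solutions of the LCP$(q,M)$. Since $M\in L^*$, we must have $q=0$. But $q_i\ge1$ whenever $z_i=0$. Hence $z>0$, so $w=0$ and $Mz=0$. □

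**Theorem 3.1.**

(i) *If $M\in L_*$, then $K(M)=R^n$.*

(ii) *If $M\in L^*$, then $K(M)=\mathrm{Pos}[I,-M]$; that is, every feasible LCP$(q,M)$ has a complementary solution.*

*Proof:* (i) Given $q$, apply Lemma 2.1 to $f(z,t)=Mz+tq$. If $t=0$, then $z\neq0$, and (a) and Lemma 3.1 give $Mz=0$. Then $(0;z)$ is a second complementary solution of the LCP$(0,M)$, contrary to $M\in L_*$. So $t>0$, and $q\in K(M)$ by Remark 2.1.

(ii) Let $u\ge0$ satisfy $Mu+q\ge0$. Define the continuous function

$$\mu(z,t)=\max\Big\{0,\ \min_i\,(z_i-tu_i)\Big\}, \tag{4}$$

and apply Lemma 2.1 to $f(z,t)=Mz+tq+\mu(z,t)\,e$. Let $z,t,w,\mu$ be the values at the resulting point.

Suppose that $\mu>0$. Then $y=z-tu>0$. In particular $z>0$, so $w\le0$ by (a). Therefore

$$My=w-\mu e-t(Mu+q)<0,$$

which contradicts Lemma 3.1 applied to $y$. Hence $\mu=0$ and $w=Mz+tq$.

Suppose that $t=0$. Then $z\ne0$ and $w=Mz$, so (a) and Lemma 3.1 give $z>0$. By (4), $\mu=\min_i z_i>0$, a contradiction. Hence $t>0$, and $q\in K(M)$ by Remark 2.1. □

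The two matrices below are Danao's. They show that the inclusions $L_*\subseteq L^*\subseteq L_1$ are proper, and the first also shows what the penalty is for.

**Example 3.1.** Let

$$M=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.$$

If $0\ne q\ge0$, a complementary solution satisfies $0=w^Tz=(z_1-z_2)^2+q^Tz$, which forces $z=0$. So $M\in L^*$, while $Me=0$ shows that $M\notin L_*$. For $f(z,t)=Mz+tq$, the point $z=e/2$, $t=0$ satisfies (a) and (b) whatever $q$ is. Once the penalty is added, $w=e/2$ at this point, and (a) fails.

**Example 3.2.** Let

$$M=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

If $q>0$, then (1) and (2) give $w>0$, so $z=0$ by (3). Thus $M\in L_1$. Lemma 3.1 with $z=[1,0]^T$ shows that $M\notin L^*$.

## 4. The $L_*'$-Matrices and the Main Theorem

**Lemma 4.1.** *Let $M\in L_*'$. There is an $x>0$ with $Mx=0$, and every $y\in R^n$ with $My\ge0$ is a multiple of $x$.*

*Proof:* Uniqueness can fail only at $q=0$, so the LCP$(0,M)$ has a complementary solution $(Mx;x)$ with $x\ne0$. Here $(Mx)_i=0$ whenever $x_i>0$, so Lemma 3.1 gives $x>0$ and $Mx=0$.

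Let $My\ge0$, and put $s=\max_i y_i/x_i$. The vector $v=sx-y$ is nonnegative, has a zero coordinate, and satisfies $Mv\le0$. By Lemma 3.1, $v=0$. □

The next theorem collects Danao's geometric results [4, Theorems 4.2 and 4.3, Remark 4.2]. It is not used in the proof of Theorem 4.2 below.

**Theorem 4.1.** *Let $M\in L_*'$. Then $\mathrm{rank}(M)=n-1$, and there is a $p>0$ such that*

$$\mathrm{Pos}[-M]=\{q\mid p^Tq=0\},\qquad K(M)=\mathrm{Pos}[I,-M]=\{q\mid p^Tq\ge0\}.$$

*Proof:* By Lemma 4.1, the null space of $M$ is spanned by $x$, and the range of $M$ contains no nonzero nonnegative vector. The range is therefore a hyperplane $H=\{q\mid p^Tq=0\}$. The linear form $p^Tq$ has no zero on the convex set $\{q\mid 0\ne q\ge0\}$, so it has constant sign there, and we may take $p>0$.

For any $y$, we have $-My=-M(y+sx)$, and $y+sx\ge0$ for large $s$. Hence $\mathrm{Pos}[-M]=H$, and

$$\mathrm{Pos}[I,-M]=R^n_++H=\{q\mid p^Tq\ge0\}.$$

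By Theorem 3.1(ii), this set is $K(M)$. □

**Theorem 4.2.** (Danao [4, Theorem 4.6])

(i) $L_*'\subseteq Q_0\setminus Q$.

(ii) $L^*\subseteq Q_0$.

(iii) *$L^*\cap Q=L_*$. Thus every subclass of $L^*$ consisting of $Q$-matrices lies in $L_*$, and $L_*$ is itself such a subclass.*

*Proof:* For $M\in L^*$, Theorem 3.1(ii) shows that $K(M)$ is the convex cone $\mathrm{Pos}[I,-M]$. This proves (ii).

Let $M\in L_*'$. A complementary solution of the LCP$(-e,M)$ would satisfy $Mz=w+e>0$, whereas Lemma 4.1 would then give $Mz=0$. So $M\notin Q$, and (i) follows from (ii).

Finally, (i) gives $L^*\cap Q\subseteq L_*$, and Theorem 3.1(i) gives the reverse inclusion. □
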